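# A THREE-HALVES LAW FOR THE CRAMÉR-VON MISES STATISTIC OF ANALYTIC RANDOM CURVES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Cramér-von Mises statistic for functional data compares the frequencies with which curves from two samples lie entirely below a random weight curve. Its null limit is a weighted sum of chi-squared variables, and we ask how fast the weights decrease. Suppose the data and the weight curve have analytic paths and independent log-concave (for example, Gaussian) principal component scores. We show that, under mild nondegeneracy conditions, the $j$th weight is $j^{-3/2+o(1)}$, whether the curves have three degrees of freedom or infinitely many. On any fixed grid the exponent is at least 2. Under the same conditions the test has high power in $c^{4/3+o(1)}$ directions against contiguous alternatives of size $c$, and the best division of $2m$ curves into two equal groups reduces the mean of the statistic to $m^{-3/2+o(1)}$. No finite number of derivatives can replace analyticity. Nevertheless, the exponent exceeds 1 even for Brownian motion.

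*Key words and phrases:* Covariate balance, Cramér-von Mises test, eigenvalue asymptotics, functional data, local power, log-concave measure, Rice series, Schatten class.

## 1. Introduction

A Cramér-von Mises test does not treat all departures from its null hypothesis equally. In large samples the statistic is a weighted sum of squared independent components, and the weights determine which departures can be seen. In the classical scalar problem the $j$th weight is $(\pi j)^{-2}$. Hall and Van Keilegom (2007) carried the statistic over to functional data, by reading $x\le z$ as the statement that one curve lies everywhere below another, and averaging over a random curve $z$. In this paper we ask what becomes of the weights.

Finite-dimensional theory suggests two answers. For the uniform distribution on a $d$-dimensional cube the weights are of order $j^{-2}(\log j)^{2d-2}$. The exponent 2 might therefore survive. Alternatively, the logarithms might overwhelm it as $d\to\infty$, leaving only the exponent 1 that summability guarantees. The energy statistic degenerates in that way, its exponent being $1+1/d$ for bounded, compactly supported densities.

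Neither answer is correct. For analytic curves with independent log-concave scores, and under nondegeneracy conditions, the exponent is $3/2$. It depends neither on the number of principal components nor on the choice of basis. Gaussian parabolas, Gaussian cubic splines and the Gaussian process with squared-exponential covariance all give the same value.

The heuristic reason is that two smooth curves which only just fail to cross are nearly tangent, typically at one point. To compare them with error probability $\delta^2$ one must know the time of contact to within $\delta$, the slope to within $\delta$, and the height to within $\delta^2$. That makes $\delta^{-4}$ cases, and suggests that the weights beyond the first $\delta^{-4}$ add to about $\delta^2$. The difficulty is that infinite-dimensional curves can nearly touch at arbitrarily many places. We show that such configurations do not affect the exponent in the analytic setting, and that they do lower it for Gaussian processes of finite Sobolev smoothness.

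Components of the scalar statistic were studied by Anderson and Darling (1952) and Durbin and Knott (1972), and their bearing on power by Janssen (2000). The multivariate rates quoted above follow from Karol', Nazarov and Nikitin (2008) and Widom (1963); Nazarov and Petrova (2023) survey the spectral theory. The functional statistic has been developed by Bugni, Hall, Horowitz and Neumann (2009) and Bugni and Horowitz (2021), who treat goodness of fit, permutation calibration and local power. To our knowledge, no rate beyond that implied by summability has been given for its weights. Balancing two groups in a kernel distance is discussed by Kallus (2018), and by Carrell, Gong, Shetty, Dwivedi and Mackey (2025), whose upper bounds take the eigenvalues of the kernel matrix as given.

## 2. Statement of Problem and Methodology

### 2.1. The statistic and the problem

Let $X_1,\ldots,X_m$ and $Y_1,\ldots,Y_n$ be independent random samples of continuous functions on $\mathcal I=[0,1]$. Write $x\le z$ if $x(t)\le z(t)$ for all $t\in\mathcal I$. Put $F_X(z)=P(X\le z)$, where $X$ is a generic $X_i$, and let $\bar F_X$ and $\bar F_Y$ be the corresponding empirical functionals. Let $M$ be a continuous random function, independent of the data, with distribution $\mu$. The statistic is
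$$\overline T=\int\{\bar F_X(z)-\bar F_Y(z)\}^2\,\mu(dz).$$

If the populations are identical and $m/n\to\rho\in(0,\infty)$, then by (3.9) of Hall and Van Keilegom (2007),
$$m\overline T\to(1+\rho)\sum_{j\ge1}\lambda_jN_j^2 \tag{2.1}$$
in distribution. Here the $N_j$ are independent standard normal variables, and $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues, on $L^2(\mu)$, of the covariance $F_X(z_1\wedge z_2)-F_X(z_1)F_X(z_2)$. We wish to find the size of $\lambda_j$. This is a question about the limit (2.1), and we make no use of results on pre-smoothing.

### 2.2. Reduction to singular values

Let $P_X$ be the law of $X$. Let $\Phi:L^2(\mu)\to L^2(P_X)$ be the operator with kernel $I(x\le z)$, and $s_1\ge s_2\ge\cdots$ its singular values. The covariance operator is $\Phi^*\Phi$ minus a nonnegative operator of rank at most one, so
$$s_{j+1}^2\le\lambda_j\le s_j^2. \tag{2.2}$$

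### 2.3. Methodology for bounding the singular values

For the upper bound we expand $I(X\le M)$ by inclusion and exclusion over the places where $M-X$ dips below zero. This is a dyadic version of the Rice series (Azaïs and Wschebor (2009, Chap. 5)). Given any set of dips, $M-X$ remains log-concave, and that lets us count the likely sets one dip at a time. The terms are measured in the factorisation norm used in communication complexity (Linial and Shraibman (2009)).

For the lower bound we test $\Phi$ against an occupation-time kernel. The argument is in the spirit of the Fourier method of discrepancy theory (Beck and Chen (1987)), and uses the Plancherel estimate familiar from the Radon transform.

## 3. Theoretical Properties

### 3.1. Overview

Section 3.2 gives an approximation to $I(X\le M)$, and Section 3.3 determines the exponent. Sections 3.4 and 3.5 give consequences for power and balance, and Section 3.6 treats rougher curves. The assumptions are stated in full in Section 5. In brief:

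- A.1 asks for $C^2$ paths, independent log-concave scores and positive variance of $M(t)-X(t)$.
- A.2 asks for analytic paths whose principal component variances decrease more slowly than doubly exponentially, or for finite piecewise analytic expansions.
- A.3 asks that height and slope both be random, and that no finite set of times decide whether $X\le M$.

Proofs are in Section 6.

### 3.2. Main approximation property

**Theorem 1.** *Assume A.1 and A.2. For all sufficiently large $R$ there are measurable maps $\mathbf a$ and $\mathbf b$, from $C(\mathcal I)$ into a Euclidean space, such that*
$$\sup_x|\mathbf a(x)|\le1,\qquad \sup_z|\mathbf b(z)|\le RQ,\qquad E\{I(X\le M)-\mathbf a(X)^{\mathrm T}\mathbf b(M)\}^2\le R^{-2}Q,$$
*where $Q=R^{o(1)}$. In the finite-dimensional case A.2(a), $Q$ may be taken to be a power of $\log R$.*

Here $R$ can be thought of as the number of contact times that are distinguished, and $Q$ as the whole cost of multiple contacts.

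### 3.3. Properties of $\lambda_j$

Our main result is the following.

**Theorem 2.** *(a) Under A.1 and A.2, $\lambda_j\le j^{-3/2+o(1)}$.*

*(b) Under A.1 and A.3, $\sum_{i\le j}\lambda_i^{1/2}\ge cj^{1/4}$ for some $c>0$ and all large $j$.*

*(c) Under A.1–A.3,*
$$\lambda_j=j^{-3/2+o(1)}. \tag{3.1}$$
*In case A.2(a), $j^{3/2}\lambda_j$ lies between two powers of $\log j$ for large $j$.*

Part (b) needs only two derivatives. Note also that multiplying $P_X$ or $\mu$ by a density bounded away from zero and infinity changes each $s_j$ by a bounded factor. Hence (3.1) extends to such laws, which need be neither log-concave nor have independent scores.

When A.3 fails for analytic curves, the exponent jumps to at least its classical value.

**Theorem 3.** *Assume A.1 and A.2, with paths analytic on all of $\mathcal I$. If A.3 fails, then $\lambda_j=O(j^{\eta-2})$ for each $\eta>0$. The same bound holds for arbitrary $X$ and $M$ if $\mathcal I$ is replaced by a fixed finite grid.*

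### 3.4. Power against local alternatives

Let the second sample have law $P_X$, and let the first have density $1+m^{-1/2}g$ with respect to $P_X$, where $g$ is bounded and $Eg(X)=0$. Fix $0<\alpha<\beta<1$. Let $d(c)$ be the largest dimension of a linear space of such functions on which the level-$\alpha$ test has limiting power at least $\beta$ whenever $Eg(X)^2=c^2$.

**Corollary.** *Under A.1–A.3, $d(c)=c^{4/3+o(1)}$ as $c\to\infty$.*

On a fixed grid the same argument gives $d(c)\le c^{1+o(1)}$.

### 3.5. Optimal balance

Suppose $2m$ independent curves, distributed as $X$, are the baseline covariates in an experiment. Let $\overline T_{\min}$ be the least value of $\overline T$ over all divisions into two groups of size $m$. A random division gives a value of order $m^{-1}$.

**Theorem 4.** *For arbitrary $X$ and $M$, $E(\overline T_{\min})\ge\lambda_{800m}$. Under A.1–A.3, $E(\overline T_{\min})=m^{-3/2+o(1)}$.*

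Thus the distribution functionals can be balanced polynomially better than by randomisation, even when the covariate is infinite-dimensional.

### 3.6. Curves of finite smoothness

Assumption A.4 asks that $X$ and $M$ be Gaussian, of the same integer Sobolev order $r\ge3$. It covers cosine series whose $i$th coefficient has standard deviation of exact order $i^{-r}$.

**Theorem 5.** *(a) Under A.4 there is $c>0$ such that $\lambda_j\ge j^{c-3/2}$ for infinitely many $j$.*

*(b) Suppose $X$ and $M$ are Brownian motions, each with a starting value independent of its increments. Then $\lambda_j=O(j^{-1-c})$ for some $c>0$.*

Since $r$ can be arbitrarily large, (a) shows that no finite number of derivatives ensures (3.1). We have not found the exponent in either part of Theorem 5, and we have no polynomial improvement on summability under A.4. The factor $j^{o(1)}$ in (3.1) also remains to be identified.

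## 4. Examples

In each example $X$ and $M$ are centred Gaussian processes, and A.1 is immediate.

*Trigonometric series.* In the simulations of Hall and Van Keilegom (2007), $M$ is a cosine series and $X$ is a random constant plus a sine series, with coefficient standard deviations $e^{-i/2}$. These satisfy A.2(b), or A.2(a) when truncated at fifteen terms. The support of $M-X$ contains every function $(\cos\pi t-\cos\pi t_0)^2+b$. Given a finite set of times, choose $t_0$ outside it and take $b$ small, of either sign. This verifies A.3(b), and A.3(a) follows from analyticity. Hence (3.1) holds.

*Polynomials and splines.* Let $X$ and $M$ have nonsingular distributions on the polynomials of degree $d\ge2$, or on the cubic splines with given simple knots. The same argument, using $(t-t_0)^2+b$, gives (3.1). For straight lines the two endpoints decide the comparison, and Theorem 3 applies.

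*Stationary processes.* Let $X$ and $M$ have spectral densities that are $O(e^{-c|\omega|})$ and bounded below near the origin, as for the squared-exponential covariance. Their paths are analytic in a strip, and their support is $C(\mathcal I)$. Each covariance dominates a multiple of a sinc kernel, whose $i$th eigenvalue is $\exp\{-O(i\log i)\}$ (Widom (1964)). So A.2(b), A.3 and (3.1) hold.

## 5. Assumptions for Section 3

### 5.1. Conditions for Theorems 1–4

**A.1.** Each of $X$ and $M$ has its own finite or infinite expansion
$$\gamma+\sum_i\theta_i\,\xi_i\,\phi_i,$$
convergent almost surely in $C^2(\mathcal I)$. The $\phi_i$ are orthonormal, $\theta_1\ge\theta_2\ge\cdots>0$, and the $\xi_i$ are independent with log-concave densities, zero means and unit variances. Also, $\operatorname{var}\{M(t)-X(t)\}>0$ for each $t\in\mathcal I$.

**A.2.** One of the following holds.

(a) Both expansions are finite, and $\mathcal I$ can be divided into finitely many closed intervals, on each of which every $\gamma$ and $\phi_i$ agrees with a function analytic near that interval.

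(b) The paths of $X$ and $M$ extend to bounded analytic functions on a fixed complex neighbourhood of $\mathcal I$, and at least one of the expansions is infinite with $\log\log(1/\theta_i)=o(i)$.

**A.3.** Both of the following hold.

(a) For all but finitely many $t$, the vectors $(X(t),X'(t))$ and $(M(t),M'(t))$ have nonsingular covariance matrices.

(b) For every finite $\mathcal Z\subset\mathcal I$,
$$0<P(X\le M)<P\{X(t)\le M(t)\text{ for all }t\in\mathcal Z\}.$$

Assumption A.1 permits normal, uniform, logistic and Laplace scores. For analytic paths, A.3(a) holds as soon as both expansions have two terms, since $\phi_1\phi_2'-\phi_1'\phi_2$ then has finitely many zeros.

### 5.2. Conditions for Theorem 5(a)

Let $H^r$ be the Sobolev space of functions on $\mathcal I$ with $r$ square-integrable derivatives.

**A.4.** For some integer $r\ge3$, each of $X$ and $M$ is a centred Gaussian process whose Cameron-Martin norm satisfies $\|y\|_H\ge c\|y\|_{H^r}$ for all $y\in H$. The space $H$ contains the constants and the smooth functions of compact support in $(0,1)$, and for these $\|y\|_H\le C\|y\|_{H^r}$.

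For the cosine series mentioned in Section 3.6, A.4 follows from Parseval's identity.

## 6. Technical Arguments

### 6.1. Preliminaries

Throughout, $f=M-X$, and $c$ and $C$ are positive constants that may change between appearances. We identify kernels with operators from $L^2(\mu)$ to $L^2(P_X)$, and write $\|A\|_{(p)}$ for the $\ell^p$ norm of the singular values of $A$. A *comparison* is a kernel of the form $I\{u(x)\le v(z)\}$. We use the following known facts.

**(F1)** Log-concavity of laws is preserved by products, continuous linear maps, weak limits and conditioning on convex sets of positive probability. If $q$ is a measurable, almost surely finite seminorm of a log-concave vector, then $Eq^2<\infty$ and $P\{q>u(Eq^2)^{1/2}\}\le Ce^{-cu}$, with absolute constants (Borell (1974)).

**(F2)** In one or two dimensions, a log-concave density with zero mean and identity covariance is at most $Ce^{-c|y|}$, with absolute constants (Kim and Samworth (2016, Theorem 2)).

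**(F3)** We have $s_{2j}(A+B)\le j^{-1/p}\|A\|_{(p)}+j^{-1/2}\|B\|_{(2)}$ and $|\operatorname{tr}A^*B|\le\sum_js_j(A)s_j(B)$. The norms $\|\cdot\|_{(p)}$ obey the Riesz-Thorin interpolation theorem (Simon (2005, Chaps. 1–2)).

**(F4)** For $1<p<\infty$, multiplying a kernel by a comparison increases $\|\cdot\|_{(p)}$ by at most a factor depending only on $p$. This is Matsaev's theorem on triangular truncation (Gohberg and Krein (1970, Chap. III)), applied on $L^2(P_X)\oplus L^2(\mu)$.

Under A.1, (F1) and (F2) show that $f$ is log-concave and that the densities of the $f(t)$ are uniformly bounded.

### 6.2. Dips of a log-concave polynomial

Let $\mathcal G$ be the grid of multiples of $2^{-L}$ in $\mathcal I$. Let $J$ range over the dyadic intervals with midpoint in $\mathcal G$. Put $\Delta_J(y)=1$ if $y$ is nonnegative at both ends of $J$ and negative at its midpoint, and $\Delta_J(y)=0$ otherwise. In the first case we say that $y$ *dips* in $J$.

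**Lemma.** *Let $g$ have a log-concave law on the functions that are polynomials of degree at most $D\ge1$ on each piece of a fixed partition of $\mathcal I$ into intervals. Then*
$$\sum_JP\{\Delta_J(g)=1\}^{1/3}\le CD^4L^3,$$
*where $C$ depends only on the number of pieces.*

**Proof.** Write $\|\cdot\|_2$ for root mean square. Let $\tilde g$ be an independent copy of $g$, and put $w=g\tilde g'-g'\tilde g$. On each piece, $p_0(t)=Eg(t)^2$ and $p_1(t)=Ew(t)^2$ are polynomials of degree at most $4D$. Let $\mathcal N$ consist of the endpoints of the pieces, and the complex zeros of those of these polynomials that do not vanish identically. Then $|\mathcal N|\le CD$.

Fix $J$, with midpoint $t_0$. Put $d=\operatorname{dist}(t_0,\mathcal N)\le1$ and $\kappa=D^3|J|/d$. We claim that, if $\kappa$ is below a small absolute constant,
$$P\{\Delta_J(g)=1\}\le C\kappa^3\log^2(1/\kappa). \tag{6.1}$$

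The interval $|t-t_0|\le d/(4D)$ contains $J$ and lies within one piece. Factorising $p_i$ shows that $p_i(t)\le e\,p_i(t_0)$ there. Apply Markov's inequality for derivatives of polynomials to $E\{\zeta g(t)\}$ and $E\{\zeta w(t)\}$, for each $\zeta$ with $\|\zeta\|_2=1$. This gives, for $t\in J$,
$$\|g'(t)\|_2\le CD^3d^{-1}\|g(t_0)\|_2,\qquad \|w'(t)\|_2\le CD^3d^{-1}\|w(t_0)\|_2. \tag{6.2}$$

If $p_0\equiv0$ on the piece, there is no dip. Otherwise rescale $g$ so that $U=g(t_0)$ has $\|U\|_2=1$. Put $A(t)=E\{Ug(t)\}$. Then $A(t_0)=1$, and $A\ge\frac12$ on $J$ by (6.2). Define
$$v=Ag'-A'g=-E\{\tilde g(t_0)\,w\mid g\},\qquad \Xi=\int_J|v'|,\qquad \sigma=\|v(t_0)\|_2.$$
The variable $v(t_0)$ is the component of $g'(t_0)$ orthogonal to $U$, and $p_1(t_0)=2\sigma^2$. Since $\|v'(t)\|_2\le\|w'(t)\|_2$, (6.2) yields
$$|J|\sigma\le C\kappa,\qquad \|\Xi\|_2\le C\kappa\sigma.$$

If $g$ dips in $J$, then $g/A$ has two zeros there. Its derivative is $v/A^2$, so $v$ has a zero in $J$. Consequently $\sup_J|v|\le\Xi$ and $|U|\le4|J|\,\Xi$. When $\sigma=0$ this contradicts $U<0$. When $\sigma>0$, put $V=v(t_0)/\sigma$ and apply (F1) to the seminorm $\Xi$. Outside an event of probability $C\kappa^3$, a dip implies
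$$|U|\le C\kappa^2\log(1/\kappa),\qquad |V|\le C\kappa\log(1/\kappa). \tag{6.3}$$

The vector $(U,V)$ is log-concave, and its matrix of second moments is the identity. If its mean is $b$, its covariance has eigenvalues 1 and $s^2=1-|b|^2$, the latter in the direction of $b$. By (F2), its density on the disc of radius $\frac12$ about the origin is at most $C$ when $|b|\le\frac34$, and at most $Cs^{-1}e^{-c/s}\le C$ otherwise. If $s=0$ the disc has probability zero. Now (6.3) gives (6.1).

Since $\kappa\ge2^{-L}$, it follows that for every $J$,
$$P\{\Delta_J(g)=1\}^{1/3}\le CLD^3\sum_{y\in\mathcal N}\min(1,|J|/|t_0-y|).$$
For each $y$ and each of the $L$ possible lengths, the minima add to at most $CL$. ∎

### 6.3. Proof of Theorem 1

Put $\ell=\log R$ and $\tau=R^{-10}$, and choose $L$ so that $R^6\le2^L<2R^6$.

*Step 1: Number of zeros.* By A.2, $\mathcal I$ consists of finitely many pieces, just one in case (b). Each is the focal segment of a fixed ellipse to which the restriction of $f$ has a bounded analytic extension. By (F1), with probability at least $1-R^{-4}$,
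$$\text{these extensions, and }\|f''\|_\infty,\ \|X\|_\infty,\ \|M\|_\infty,\text{ are bounded by }C\ell. \tag{6.4}$$

Suppose $f$ has $k$ zeros on a piece. Map the ellipse conformally to a disc and divide by the Blaschke product of those zeros. The maximum principle shows that the supremum of $|f|$ on the piece is at most $\varrho^k$ times that on the ellipse, for a fixed $\varrho<1$.

In case (a) the two suprema are equivalent norms on a finite-dimensional space, and almost surely $f$ does not vanish identically on any piece. So the number of zeros is at most a constant $K$.

In case (b), use the expansion specified in A.2(b) and condition on the other process. The variables $\int f\phi_i$ are then independent, with densities at most $C/\theta_i$. Hence, for any integers $K$ and $p$,
$$P(\|f\|_\infty\le C\ell\varrho^K)\le(C\ell\varrho^K/\theta_p)^p.$$
Given $\eta>0$, take $K=\lceil\eta\ell/\log\ell\rceil$ and $p=\lceil C_\eta\log\ell\rceil$, with $C_\eta$ large. Then $\log(1/\theta_p)\le\ell^{o(1)}=o(K)$, so for large $R$ the bound is at most $\varrho^{Kp/2}\le R^{-4}$.

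As $\eta$ is arbitrary, in both cases there is $K\ge1$ with $\ell^K=R^{o(1)}$ such that $f$ has at most $K$ zeros with probability $1-O(R^{-4})$.

*Step 2: Discretisation.* Let $\mathcal E$ be the event that (6.4) holds, $f$ has at most $K$ zeros, and $|f|>\tau$ on $\mathcal G$. Then
$$P(\mathcal E^c)\le CR^{-4}+C2^L\tau\le CR^{-4}.$$
Let $g$ be obtained by truncating the Chebyshev series of $f$, on each piece, at degree $D=\lceil C\ell\rceil$. Then $g$ is log-concave. By the geometric convergence of Chebyshev series, $\|f-g\|_\infty\le\tau$ on $\mathcal E$ if the constant in $D$ is large.

Let $\bar x(t)$ be $x(t)$, clipped to $[-R,R]$ and rounded down to a multiple of $\tau$. On $\mathcal E$, for $t\in\mathcal G$, the statements $f(t)\ge0$, $g(t)\ge0$ and $\bar X(t)\le\bar M(t)$ are equivalent. Moreover $f\ge0$ on $\mathcal G$ implies $f\ge0$ on $\mathcal I$, because linear interpolation errs by at most $4^{-L}\|f''\|_\infty<\tau$.

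A function that is nonnegative at 0 and 1, but not on all of $\mathcal G$, dips in the interval whose midpoint is a coarsest negative grid point. Writing $\Delta_S=\prod_{J\in S}\Delta_J$, we therefore have on $\mathcal E$
$$I(X\le M)=I\{f(0)\ge0,\ f(1)\ge0\}\sum_S(-1)^{|S|}\Delta_S(g). \tag{6.5}$$
As midpoints are inserted one by one, the number of sign changes never falls, and each dip raises it by two. So on $\mathcal E$ there are at most $K$ dips. Thus (6.5) has at most $2^K$ nonzero terms, all with $|S|\le K$.

*Step 3: Likely sets of dips.* Put $\pi_S=E\Delta_S(g)$. The event $\Delta_S(g)=1$ is an intersection of half-spaces, so the Lemma applies to the conditional law of $g$ whenever $\pi_S>0$. It gives $\sum_J\pi_{S\cup\{J\}}^{1/3}\le CD^4L^3\pi_S^{1/3}$. By induction on $|S|$,
$$\Lambda\equiv\sum_{|S|\le K}\pi_S^{1/3}\le\ell^{CK}.$$
Let $\mathcal S=\{S:|S|\le K,\ \pi_S\ge R^{-3}\}$. Then
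$$|\mathcal S|\le R\Lambda,\qquad \sum_{|S|\le K,\ S\notin\mathcal S}\pi_S\le R^{-2}\Lambda.$$
Define
$$k_R(x,z)=I\{\bar x(0)\le\bar z(0),\ \bar x(1)\le\bar z(1)\}\sum_{S\in\mathcal S}(-1)^{|S|}\Delta_S(\bar z-\bar x).$$
Use (6.5) and the Cauchy-Schwarz inequality on $\mathcal E$, and the bound $|k_R|\le|\mathcal S|$ elsewhere. We obtain
$$E\{I(X\le M)-k_R(X,M)\}^2\le2^KR^{-2}\Lambda+CR^{-4}(1+R\Lambda)^2\le R^{-2}\ell^{CK}.$$

*Step 4: Factorisation.* Let $\|k\|_*$ be the infimum of $\sup|\mathbf a|\,\sup|\mathbf b|$ over finite-dimensional measurable factorisations $k(x,z)=\mathbf a(x)^{\mathrm T}\mathbf b(z)$. Direct sums and tensor products show that $\|\cdot\|_*$ is subadditive, and submultiplicative for pointwise products.

Encode the rounded values, in order, by binary strings of length $C\ell$. The indicator of $\bar x(t)>\bar z(t)$ is the sum over $i$ of the indicators that the strings agree before place $i$, and have digits 1 and 0 there. Each summand has $\|\cdot\|_*\le1$, as is seen by using unit vectors indexed by prefixes.

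Every term of $k_R$ is a product of at most $3K+2$ rounded comparisons or their complements. Hence $\|k_R\|_*\le R\Lambda(C\ell)^{3K+2}$, and the theorem follows with $Q=\ell^{CK}$. ∎

### 6.4. Proof of Theorem 2

The kernel $\mathbf a^{\mathrm T}\mathbf b$ is a product of two Hilbert-Schmidt operators, so its trace norm is at most $RQ$. By (F3),
$$s_{2j}\le RQj^{-1}+R^{-1}Q^{1/2}j^{-1/2}.$$
Taking $R=j^{1/4}$ gives $s_j\le j^{-3/4+o(1)}$, with a logarithmic factor in case A.2(a). By (2.2), this proves (a).

Now assume A.1 and A.3. Let $\mathcal Z$ consist of 0, 1 and the exceptional points in A.3(a). For a small $\eta>0$, chosen in Step 1, let $\mathcal J$ and $\mathcal J_0$ be the sets of points of $\mathcal I$ at distance at least $\eta$ and $2\eta$, respectively, from $\mathcal Z$. Put
$$\psi_h(u)=\frac uh\,e^{-u^2/(2h^2)},\qquad W_h(x,z)=\int_{\mathcal J}\psi_h\{z(t)-x(t)\}\,dt.$$

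*Step 1: Near contacts.* Suppose $y\ge0$ and $|y''|\le B$ on $[t-\eta,t+\eta]$, and $h\le y(t)\le2h\le2$. For $0\le s\le\min(\eta,B^{-1/2})h^{1/2}$, Taylor's formula puts $y(t+s)+y(t-s)$ in $[h,5h]$. The larger summand then lies in $[h/2,5h]$, and so
$$\int_{t-\eta}^{t+\eta}\psi_h(y)\ge c(B,\eta)\,h^{1/2}. \tag{6.6}$$

If $\min f=0$ and $\|f''\|_\infty\le B$, then $0\le f\le B\delta^2$ at some point of the grid of mesh $\delta$. This has probability $O(B\delta)$. Hence $P(\min f=0)=0$, and A.3(b) gives $P(\min f>0)>0$.

Let $\mathcal E$ now be the convex event that $\|f''\|_\infty\le B$ and $f\ge0$ off $\mathcal J_0$. By A.3(b), and since no $f(t)$ has an atom, we can fix $\eta$ small and $B$ large so that $P(\mathcal E)>P(f\ge0)$ and $P(\mathcal E,\min f>0)>0$. The function
$$G(u)=P\Big(\mathcal E,\ \min_{\mathcal J_0}f\ge u\Big)$$
is nonincreasing and log-concave. It is positive at some $u_0>0$, and $G(-\infty)>P(f\ge0)\ge G(0)$. By concavity, $\log G$ has slope at most $-c$ on $[0,\infty)$. Therefore $G(h)-G(2h)\ge ch$ for small $h$. Since $\psi_h\ge0$ on $[0,\infty)$, (6.6) gives
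$$\operatorname{tr}\Phi^*W_h=E\Big\{I(f\ge0)\int_{\mathcal J}\psi_h(f)\Big\}\ge ch^{3/2}. \tag{6.7}$$

*Step 2: A Plancherel inequality.* We claim that for $\varphi\in L^2(P_X)$,
$$\int_{\mathcal J}\int_{\mathbb R}\big|E\{\varphi(X)e^{\mathrm i\omega X(t)}\}\big|^2\,|\omega|\,d\omega\,dt\le CE|\varphi(X)|^2, \tag{6.8}$$
and likewise for $M$.

By A.3(a), at each point of $\mathcal J$ some Wronskian $\phi_i\phi_k'-\phi_i'\phi_k$ is nonzero. For $t$ in a short interval about that point, and $\omega\ne0$, the map
$$(\omega,t)\mapsto\omega\big(\theta_i\phi_i(t),\theta_k\phi_k(t)\big)$$
is injective, with absolute Jacobian at least $c|\omega|$.

Condition on all scores other than $\xi_i$ and $\xi_k$, whose joint density $p$ is bounded. The conditional expectation of $\varphi(X)e^{\mathrm i\omega X(t)}$ has the modulus of the Fourier transform of $\varphi p$, evaluated at the image of $(\omega,t)$. Changing variables and using Plancherel's theorem bounds the conditional version of the integral, over that interval, by $C\int|\varphi|^2p^2\le C\int|\varphi|^2p$. Jensen's inequality and a finite cover of $\mathcal J$ give (6.8).

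*Step 3: Conclusion.* We have
$$\psi_h(u)=\int e^{\mathrm i\omega u}\chi_h(\omega)\,|\omega|\,d\omega,\qquad \chi_h(\omega)=-\mathrm i(2\pi)^{-1/2}\operatorname{sgn}(\omega)\,h^2e^{-h^2\omega^2/2}.$$
Thus $W_h$ is an integral of rank-one kernels of norm 1, and $\|W_h\|_{(1)}\le\int|\chi_h||\omega|\,d\omega\le C$. By (6.8) and the Cauchy-Schwarz inequality, $\|W_h\|_{(\infty)}\le C\sup|\chi_h|\le Ch^2$.

Put $\Sigma_j=s_1+\cdots+s_j$. From (6.7) and (F3),
$$ch^{3/2}\le Ch^2\Sigma_j+Cs_j.$$
Take $h^{1/2}$ to be a small multiple of $1/\Sigma_j$, which is permissible since $\Sigma_j\ge s_1>0$. Then
$$s_j\ge c\,\Sigma_j^{-3}. \tag{6.9}$$
As $\Sigma_j\ge js_j$, we get $\Sigma_j\ge cj^{1/4}$, and (b) follows from (2.2). Under A.2 the upper bound gives $\Sigma_j\le j^{1/4+o(1)}$, so (6.9) gives $s_j\ge j^{-3/4-o(1)}$. The losses are logarithmic in case A.2(a). This proves (c). ∎

### 6.5. Proofs of Theorem 3 and the Corollary

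By (F4), a finite product of comparisons has $\|\cdot\|_{(p)}<\infty$ for every $p>1$. If $\Phi$ is such a product then $\lambda_j=O(j^{\eta-2})$. This covers a finite grid. It also covers failure of A.3(b), where $\Phi$ either vanishes or is almost surely such a product.

If A.3(a) fails for analytic paths, one expansion has at most one term. For a fixed value of the other curve, $x\le z$ then says that a single score lies in a closed interval, so $\Phi$ is a product of two comparisons. This proves Theorem 3.

Under the alternatives of Section 3.4, the central limit theorem in $L^2(\mu)$ gives $m\overline T\to\|\zeta+\Phi^*g\|^2$, where $\zeta$ is the Gaussian limit under the null hypothesis. The law of $\|\zeta\|$ is continuous. By the triangle inequality, there are $0<C_1<C_2$ such that the limiting power is below $\beta$ if $\|\Phi^*g\|^2<C_1$, and at least $\beta$ if $\|\Phi^*g\|^2\ge C_2$.

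On functions of mean zero, the form $\|\Phi^*g\|^2$ has nonzero eigenvalues $\lambda_j$. The corresponding eigenfunctions are bounded, because the kernel is. The minimax principle gives
$$\#\{j:c^2\lambda_j\ge C_2\}\le d(c)\le\#\{j:c^2\lambda_j\ge C_1\},$$
and the Corollary follows from (3.1). ∎

### 6.6. Proof of Theorem 4

Let the curves be $Z_1,\ldots,Z_N$, with $N=2m$. A division corresponds to signs $\epsilon_i$ with zero sum, and $m^2\overline T=\|\sum_i\epsilon_iI(Z_i\le\cdot)\|^2$, the norm being that of $L^2(\mu)$.

*Upper bound.* Bansal, Dadush, Garg and Lovett (2019) show that, for vectors $v_i$ of length at most 1, there are random signs for which $\sum\epsilon_iv_i$ is subgaussian with an absolute constant. In particular, $E(\sum\epsilon_iv_i^{\mathrm T}u)^2\le C|u|^2$ for every $u$.

Apply this to $v_i=3^{-1/2}(\mathbf a(Z_i),\mathbf e_i,1)$, where $\mathbf e_i$ is the $i$th coordinate vector of $\mathbb R^N$. Let $\mathbf r(z)$ be the vector of residuals $I(Z_i\le z)-\mathbf a(Z_i)^{\mathrm T}\mathbf b(z)$. Taking $u=(\mathbf b(z),\mathbf r(z),0)$ and using Theorem 1 gives
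$$E\Big\|\sum_i\epsilon_iI(Z_i\le\cdot)\Big\|^2\le C(R^2Q^2+NR^{-2}Q).$$
Taking $u=(0,0,1)$ gives $E(\sum\epsilon_i)^2\le C$. Reversing $\frac12|\sum\epsilon_i|$ signs equalises the groups, and changes the norm by at most $|\sum\epsilon_i|$. With $R=m^{1/4}$ we obtain $E(\overline T_{\min})\le m^{-3/2+o(1)}$.

*Lower bound.* We adapt the decoupling argument of Rudelson and Vershynin (2007). Put $p=400N$, and suppose $\lambda_p>0$, since otherwise there is nothing to prove. Let $U_i\in\mathbb R^p$ contain the first $p$ standardised principal component scores of $I(Z_i\le\cdot)$. Then $EU_iU_i^{\mathrm T}$ is the identity, and $m^2\overline T\ge\lambda_p|\sum\epsilon_iU_i|^2$.

For a bounded set $V\subset\mathbb R^p$ and an index set $A$, symmetrisation and the contraction inequality (Ledoux and Talagrand (1991, Chap. 4)) give
$$E\sup_{v\in V}\sum_{i\in A}|U_i^{\mathrm T}v|\le N\sup_{v\in V}|v|+2E\sup_{v\in V}\sum_{i\in A}\eta_iU_i^{\mathrm T}v, \tag{6.10}$$
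where the $\eta_i$ are independent random signs. Taking $V$ to be the unit ball shows that, for any index set, $E\max_\epsilon|\sum\epsilon_iU_i|\le N+2(Np)^{1/2}$.

Now condition on the $U_j$ with $j\notin A$, and let $V$ be the set of their signed sums. The last supremum in (6.10) equals $\sum_{j\notin A}|\sum_{i\in A}\eta_iU_i^{\mathrm T}U_j|$, whose unconditional mean is at most $N(Np)^{1/2}$. Hence
$$E\max_\epsilon\Big|\sum_{i\in A,\,j\notin A}\epsilon_i\epsilon_jU_i^{\mathrm T}U_j\Big|\le N^2+4N(Np)^{1/2}=81N^2.$$
The sum over all $i\ne j$ is four times the average of these sums over subsets $A$. Therefore
$$E\min_\epsilon\Big|\sum_i\epsilon_iU_i\Big|^2\ge Np-324N^2=76N^2.$$
This gives $E(\overline T_{\min})\ge\lambda_{800m}$, and (3.1) completes the proof. ∎

### 6.7. Proof of Theorem 5(a)

We repeat the argument of Section 6.4 with $k$ simultaneous contacts. Constants do not depend on $k$, or on the integer $N$ introduced below.

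*Step 1: A test kernel.* Divide $\mathcal I$ into $k$ equal cells. Put $\delta=k^{1/2-r}$ and $y_{[l]}(s)=\delta^{-1}y\{(l-1+s)/k\}$ for $s\in[0,1]$. Fix a smooth $e\ge0$, of compact support in $(0,1)$ and with maximum 1, and now let $\mathcal J=\{e\ge\frac14\}$. Let $e_l$ and $e_{k+l}$ vanish off the $l$th cell, and have rescaled forms $e(s)$ and $se(s)$ on it.

Then $\|\sum c_le_l\|_{H^r}^2\le C\sum c_l^2$. By A.4, the covariance of $X$ dominates $\sigma^2\sum e_l\otimes e_l$ for a fixed $\sigma>0$. So we may write
$$X=X^0+\sigma\sum_{l\le2k}\xi_le_l,$$
with independent standard normal $\xi_l$, independent of the Gaussian process $X^0$. The same holds for $M$.

The map $(\omega,s)\mapsto\sigma\omega e(s)(1,s)$ is injective for $\omega\ne0$ and $s\in\mathcal J$, with absolute Jacobian at least $c|\omega|$. Plancherel's theorem in $2k$ variables therefore gives the $k$-fold version of (6.8), with exponent $\mathrm i\sum_l\omega_lX_{[l]}(s_l)$, weight $\prod|\omega_l|$ and constant $C^k$. As in Section 6.4, the linear map taking a function $\Psi$ to the kernel
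$$\int_{\mathcal J^k}\int_{\mathbb R^k}\Psi(\omega)\exp\Big\{\mathrm i\sum_l\omega_l(z-x)_{[l]}(s_l)\Big\}\prod_l|\omega_l|\,d\omega\,ds$$
has norm at most $C^k$ from $L^q(\prod|\omega_l|\,d\omega)$ to $\|\cdot\|_{(q)}$, for $q=1$ and $q=\infty$. By interpolation this holds for all $q$ between.

Let $\psi=\sum h^{-3/2}\psi_h$ and $\chi=\sum h^{-3/2}\chi_h$, summed over the $N$ values $h=2^{-3},\ldots,2^{-N-2}$. Put
$$W(x,z)=\prod_{l\le k}\int_{\mathcal J}\psi\{(z-x)_{[l]}(s)\}\,ds.$$
Writing $\|\chi\|_q$ for the norm in $L^q(|\omega|\,d\omega)$, we have
$$\|W\|_{(q)}\le(C\|\chi\|_q)^k,\qquad \|\chi\|_4^4\le C\sum_{h_1,\ldots,h_4}\frac{(h_1h_2h_3h_4)^{1/2}}{\max_ih_i^2}\le CN. \tag{6.11}$$

*Step 2: Contacts in every cell.* Write $f=f^0-\sigma\sum_{l\le k}\xi_le_l$, where $f^0$ is independent of $\xi_1,\ldots,\xi_k$. Let
$$\mathcal B=\{y:\|y\|_\infty\le\delta/8,\ \|y''\|_\infty\le\delta k^2\}.$$
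We claim that $P(f^0-\delta\in\mathcal B)\ge e^{-Ck}$.

The constant function $\delta$ has bounded Cameron-Martin norm for $M$, and hence for $f^0$. Since $\mathcal B$ is symmetric, the probability is at least $cP(f^0\in\mathcal B)$. By A.4 and Anderson's inequality, this is at least $cP(CY\in\mathcal B)$. Here $Y$ is $(r-1)$-fold integrated Brownian motion plus an independent standard Gaussian polynomial of degree $r-1$, and has Cameron-Martin space $H^r$.

The supremum norm of $i$-fold integrated Brownian motion is below $u\le1$ with probability at least $\exp(-Cu^{-2/(2i+1)})$ (Chen and Li (2003)). Apply this with $i=r-1$ and $i=r-3$, noting that the polynomial costs only a power of $k$. Each of the two constraints defining $\mathcal B$ then has probability at least $e^{-Ck}$. Symmetric convex sets are nonnegatively correlated under a centred Gaussian law (Royen (2014)), and the claim follows.

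Given $f^0$ with $f^0-\delta\in\mathcal B$, the cells are independent. The minimum of $f^0_{[l]}-ue$ is 1-Lipschitz in $u$, at least $\frac78$ at $u=0$, and at most 0 at $u=\frac98$. So for $h\le\frac18$, with conditional probability at least $ch$, we have $\sigma\xi_l\in[0,\frac98]$ and $\min f_{[l]}\in[h,2h]$. At the minimiser $e\ge\frac59$, so a neighbourhood of fixed length lies in $\mathcal J$. Also $|f_{[l]}''|\le C$.

By (6.6), each $h$ therefore contributes at least $c$ to the conditional mean of $I(f_{[l]}\ge0)\int_{\mathcal J}\psi(f_{[l]})$. Absorbing $e^{-Ck}$, we obtain
$$\operatorname{tr}\Phi^*W\ge(cN)^k. \tag{6.12}$$

*Step 3: Conclusion.* By (6.11) we can fix $N$ so large that $cN>2C\|\chi\|_4$, with $c$ as in (6.12) and $C$ as in the first part of (6.11). By continuity the inequality persists with $\|\chi\|_q$ for some $q<4$. Its conjugate index $p$ exceeds $4/3$, and (F3) gives $\|\Phi\|_{(p)}\ge2^k$ for every $k$. Hence $\sum\lambda_j^{p/2}=\infty$, with $p/2>2/3$, which proves (a). ∎

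### 6.8. Proof of Theorem 5(b)

We decide whether $x\le z$ by a dyadic search, similar to those used for optimising Brownian paths (Grill, Valko and Munos (2018)). Answer "no" if $x>z$ at 0 or 1. Otherwise examine dyadic intervals level by level, from left to right, beginning with $\mathcal I$.

If $\max_Jx\le\min_Jz$, discard $J$. If not, call $J$ *open* and compare the curves at its midpoint. Answer "no" if $x>z$ there, and otherwise schedule the two halves of $J$ for examination. Answer "yes" if no interval remains. Every test is a comparison, and any answer given is correct.

We show that the search meets $N$ open intervals with probability at most $Ce^{-cN}$. Let $O_J$ be the sum of the oscillations of $X$ and $M$ on $J$. At the ends of an open interval, $0\le f\le O_J$.

For a fixed set $S$ of $k$ dyadic intervals, $\sum_{J\in S}|J|^{-1/2}O_J$ has mean at most $Ck$. Its Lipschitz constant in the Cameron-Martin norm is at most $Ck^{1/2}$, because
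$$\int\Big(\sum_{J\in S}|J|^{-1/2}1_J\Big)^2\le2\sum_{J\in S}\ \sum_{J'\supseteq J}(|J|/|J'|)^{1/2}\le Ck.$$
By Gaussian concentration the sum exceeds $Ak$ with probability at most $\exp\{-c(A-C)^2k\}$, for $A>C$.

The first $N$ open intervals form one of at most $4^N$ rooted binary trees, each with $2^N$ subsets. Fix $A$ large. Then, outside an event of probability $Ce^{-N}$, at least half of these intervals have $O_J\le A|J|^{1/2}$. Such intervals are *low*, meaning that $f$ lies in $[0,A|J|^{1/2}]$ at both ends.

Reveal $f$ at all dyadic points, level by level and from left to right. By the Markov property, the midpoint of each low interval is negative with conditional probability at least some $p_0>0$. Every point preceding the midpoint currently being tested is nonnegative, since it was tested earlier or lies in a discarded interval. So the search passes $N/2-1$ low intervals with probability at most $(1-p_0)^{N/2-1}$. This proves the tail bound.

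Let $k_N$ be the indicator that the search answers "yes" having met fewer than $N$ open intervals. It is a sum of at most $2^{CN}$ products of at most $CN$ comparisons or their complements. By (F4), $\|k_N\|_{(3/2)}\le C^N$, while $\|\Phi-k_N\|_{(2)}\le Ce^{-cN}$. By (F3),
$$s_{2j}\le C^Nj^{-2/3}+Ce^{-cN}j^{-1/2}.$$
Take $N$ to be a small multiple of $\log j$, and apply (2.2). ∎
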